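# Safe Poverty Targeting with Shared Estimation Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can an antipoverty program adopt empirical Bayes shrinkage without risking a worse allocation than it gets by taking its income predictions at face value? I study the budget-constrained targeting problem of Yamin (2026) with arbitrary nonnegative incomes and arbitrarily correlated Gaussian prediction errors, and I construct a rule with three guarantees. With any prescribed probability, its realized loss does not exceed that of the plug-in rule. Above a minimum budget, its risk is strictly below the plug-in rule's at every income configuration. Its regret relative to the oracle Bayes allocation is of order $1/N$ up to logarithmic factors, where $N$ is the number of households divided by the largest eigenvalue of the error correlation matrix. For a proxy means test with $d$ coefficients, $N$ is of order $d$, and no rule has worst-case regret of smaller order than $1/d$, however large the population. The construction rests on a finite-difference version of Stein's risk estimate that compares the realized losses of transfer schedules even when they have kinks or jumps.

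**Keywords:** Poverty targeting, Empirical Bayes, Dominance, Correlated errors.

**JEL:** C44, C14, I32, H53

## 1 Introduction

Cash transfer programs usually allocate their budgets from predicted incomes. The predictions come from area surveys or from a proxy means test (PMT), a regression of consumption on household characteristics, and their errors are large (Brown, Ravallion, and van de Walle, 2018). The usual practice is a plug-in rule, which computes the transfers that would be optimal if the predictions were correct.

Yamin (2026) gives two reasons to abandon this practice. Under quadratic loss and bounded incomes, some feasible rule dominates the plug-in rule. And an empirical Bayes rule, which shrinks the predicted poverty gaps before imposing the budget, approaches the oracle Bayes allocation as the population grows. The two results concern different rules. The dominating rule comes from a complete class argument and is not exhibited. The empirical Bayes guarantee is an average over incomes drawn from a common distribution, and it assumes independent errors. That assumption fails for a PMT, where every prediction inherits the error in the same coefficients, and Yamin leaves this case open. When errors are shared, the empirical Bayes rule can be worse than the plug-in rule at every population size, as Remark 2.3 shows.

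This paper asks whether one rule can deliver both dominance and oracle performance, with shared errors allowed. My main result is that it can. The rule is a weighted average of a capped plug-in allocation and a list of empirical Bayes allocations. With probability at least $1-e^{-t}$, its realized loss is no larger than the plug-in rule's and is close to the smallest realized loss on the list. When $t$ is of order $\log N$, where $N$ is the effective sample size, and the budget per household is at least of order $\sqrt{\log N}/N$, the rule strictly dominates the plug-in rule. Nonnegativity is the only restriction on incomes. The same rule has regret of order $1/N$, up to logarithmic factors, for every income distribution. Under independence $N=n$, and this improves on Yamin's general bound, which is never faster than $n^{-1/2}$.

Two lower bounds show that these guarantees are sharp up to logarithmic factors. For a PMT with $d$ coefficients, the minimax regret is of order $1/d$ for every well-conditioned design. Regret therefore cannot vanish as households are added with the regression held fixed, but it does vanish at the fast rate as the regression and its survey grow. In addition, insisting on no harm with probability $1-e^{-t}$ must cost regret of order $t/N$.

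The main difficulty is to compare two allocations on the data that produced them. The budget puts a kink in each transfer schedule, and near the kinks Stein's (1981) unbiased risk estimate is too noisy for a fast rate. I replace its derivative by a central difference of logarithmic order. The resulting estimate of the realized loss difference has an error of at most half the squared distance between the allocations, plus a term of order $n/N$ times logarithms. The curvature of the loss absorbs the first part.

The paper relates to work on protecting Bayes procedures against a wrong prior. Hodges and Lehmann (1952) and Koenker and Gu (2026) limit worst-case risk by giving up part of the Bayes gain, whereas here the part given up vanishes. George (1986) combines shrinkage targets while retaining dominance in unconstrained estimation. Trippe, Deshpande, and Broderick (2024) replace a default estimate only when a confidence bound indicates a smaller realized loss, with bounds developed mainly for affine estimators. Even-Dar et al. (2008) study a similar asymmetric guarantee in online learning. Basu, Nguyen, and Sun (2021) show that constraints on actions can make a plug-in rule admissible when means are unrestricted, so dominance does not follow from the James–Stein theorem.

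The regret analysis is closest to Han and Zhang (2026). They introduce the effective sample size used here, and the use of a Brascamp–Lieb inequality to control the dependence is theirs. They study composite likelihood and unconstrained posterior means under a common prior; see also Chen, Deb, and Ignatiadis (2026). My guarantees hold at fixed incomes, under the budget, and together with dominance. For independent errors and a correctly specified, compactly supported prior, the bounds of Jiang and Zhang (2009) and Soloff, Guntuboyina, and Sen (2025) already give the rate $1/n$ up to logarithms, without a dominance guarantee.

The construction borrows three further ideas. The weights are a form of $Q$-aggregation (Dai, Rigollet, and Zhang, 2012), which Bellec (2018) analyzes for affine estimators. Accepting a small bias in Stein's estimate in order to handle nonsmooth decisions is the idea of Chen, Lei, Sudijono, Sun, and Xie (2025), who use a sinc kernel for selection problems. Capping transfers at the poverty line appears in Yamin's appendix on one-sided loss. Bellec and Zhang (2021), Ghosh et al. (2025), and Barnhard (2026) give oracle inequalities for the unmodified Stein estimate under smoothness conditions.

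Section 2 sets out the model and Section 3 constructs the rule. Section 4 gives its guarantees, Section 5 the lower bounds, and Section 6 concludes. All proofs are in Appendix A.

## 2 Poverty Targeting Model

### 2.1 Setup

A program has $n$ households, a poverty line $z>0$, and a budget $B>0$. Household $i$ has conditional mean income $\mu_i\ge0$ and poverty gap $\theta_i=z-\mu_i$, so the parameter space is $\Theta=(-\infty,z]^n$. The feasible transfers and the loss are
$$
\mathcal A=\{\tau\in\mathbb R_+^n:\mathbf 1^\top\tau\le B\},\qquad L(\tau,\theta)=\frac1n\|\tau-\theta\|^2 .
$$
A rule $\delta$ maps the observed gaps $X$ into $\mathcal A$ and has risk $R(\delta,\theta)=\mathbb E_\theta L(\delta(X),\theta)$.

The Euclidean projection onto $\mathcal A$ has the form $P_{\mathcal A}(v)_i=(v_i-\lambda(v))_+$, where $\lambda(v)$ is the smallest nonnegative cutoff that makes these transfers affordable. The projection is 1-Lipschitz and depends on $v$ only through $v_+$.

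### 2.2 Shared Errors

**Assumption 2.1 (Gaussian errors).** *The policymaker observes $X=\theta+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\Sigma)$ and $\Sigma$ may be singular. The standard errors $\sigma_i=\Sigma_{ii}^{1/2}$ are known and lie in $[\sigma_{\min},\sigma_{\max}]\subset(0,\infty)$. A number $\kappa\in[1,n]$ is known that is at least the largest eigenvalue of the correlation matrix of $\varepsilon$.*

The rule will use nothing about $\Sigma$ beyond the standard errors and $\kappa$. The assumption is maintained throughout.

**Notation.** The effective sample size is $N=n/\kappa$. Let
$$
p=1+\lfloor\log N\rfloor,\qquad V=p(1+\log p),\qquad K=z+4\sigma_{\max}\sqrt p ,
$$
so that $ne^{-p}\le\kappa$. The standard normal density and distribution function are $\varphi$ and $\Phi$. Unless stated otherwise, $c,C,C_0,C_1,C_2$ are positive constants that depend only on $z$, $\sigma_{\min}$, and $\sigma_{\max}$. The values of $c$ and $C$ may change between lines.

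**Remark 2.1 (Geographic Targeting).** If the units are areas of equal size with independent survey estimates, then $\kappa=1$ and $N=n$.

**Remark 2.2 (Proxy Means Testing).** Suppose that $\mu=W\beta$, where $W$ has $d$ linearly independent columns, one of them an intercept. Let $\beta$ be estimated by least squares from a survey with design $\tilde W$ and Gaussian errors of variance $s^2$. Then $\Sigma=s^2W(\tilde W^\top\tilde W)^{-1}W^\top$ has rank $d$, and $\mathbf 1$ lies in its range.

Call the design *$\varrho$-conditioned* if the nonzero eigenvalues of $\Sigma$ are within a factor $\varrho$ of each other. When the survey and the target population have the same covariate second moments, $\varrho=1$. Since $\operatorname{tr}\Sigma=\sum_i\sigma_i^2$, the nonzero eigenvalues lie between $n\sigma_{\min}^2/(\varrho d)$ and $\varrho n\sigma_{\max}^2/d$. Taking $\kappa$ equal to the largest eigenvalue of the correlation matrix therefore gives
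$$
\frac{\sigma_{\min}^2}{\varrho\,\sigma_{\max}^2}\,d\le N\le d .\tag{1}
$$
Holding the standard errors in a fixed range as $d$ grows means that the survey grows in proportion to $d$.

### 2.3 Plug-In and Oracle Rules

The plug-in rule is $\tau^{\rm plug}=P_{\mathcal A}(X)$. Its capped version is $\tau^0_i=\min\{\tau_i^{\rm plug},z\}$. Because no gap exceeds $z$,
$$
L(\tau^{\rm plug},\theta)-L(\tau^0,\theta)\ge\frac1n\sum_i(\tau_i^{\rm plug}-z)_+^2\qquad\text{for all }\theta\in\Theta. \tag{2}
$$
Capping never hurts, but it helps only when a predicted income is negative, so it captures almost none of the gain from shrinkage when predictions are moderately precise.

For a distribution $H$ of gaps on $(-\infty,z]$, define
$$
g_H(x,\sigma)=\frac{\int u\,\varphi((x-u)/\sigma)\,dH(u)}{\int\varphi((x-u)/\sigma)\,dH(u)},\qquad
\tau_H^\star=P_{\mathcal A}\bigl((g_H(X_i,\sigma_i))_{i\le n}\bigr).
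$$
When the gaps are independent draws from $G$ and the errors are independent, $\tau_G^\star$ is the oracle Bayes rule. Under dependence it ignores the correlations, and I keep it as the benchmark because it is what the empirical Bayes rule tries to reproduce. That rule is $\tau^\star_{\hat G}$, where $\hat G$ maximizes $\prod_i\int\varphi((X_i-u)/\sigma_i)\,dH(u)$ over $H$.

**Remark 2.3 (Empirical Bayes Can Do Harm).** Let $n$ be even and $0<a\le\min\{\sigma,z/2\}$. Half the households have gap $2a$ and half have gap zero, $B=an$, and every error equals $\sigma Z$ for a single standard normal $Z$. Write $\bar X=a+\sigma Z$. For $v\ne0$,
$$
\frac1n\sum_i\frac{\varphi((X_i-\bar X-v)/\sigma)}{\varphi((X_i-\bar X)/\sigma)}=e^{-v^2/2\sigma^2}\cosh(av/\sigma^2)<1 .
$$
By Jensen's inequality, $\hat G$ is the point mass at $\bar X$, and all households receive the same transfer. If $Z\ge0$, the plug-in rule has loss zero and the empirical Bayes rule has loss $a^2$. If $Z<0$, their losses are $\frac12\min\{\sigma|Z|,2a\}^2$ and $a^2+\min\{\sigma|Z|,a\}^2$. Empirical Bayes is thus never better, and its risk is higher by at least $a^2/2$ for every even $n$. Dependence between incomes and standard errors is a separate source of harm (Chen, 2026).

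## 3 Safe Allocation Rule

### 3.1 Transfer Schedules

A *schedule* is a vector $f=(f_1,\ldots,f_n)$ of Borel functions $f_i:\mathbb R\to[0,z]$. It produces the transfers $f(X)=(f_i(X_i))_{i\le n}$. The functions may depend on standard errors and covariates, and they need not be continuous.

A *library* $\mathcal F$ is a set of schedules, fixed before $X$ is observed, that contains the capped plug-in schedules $f_i(x)=\min\{(x-\lambda)_+,z\}$ for all $\lambda\ge0$. It has *complexity* $\mathcal H$ if there is a set of at most $e^{\mathcal H}$ schedules such that each $f\in\mathcal F$ is within $e^{-p}$ of one of them, uniformly over $i$ and $x\le K+\sigma_{\max}$.

The *Bayes library* consists of the capped plug-in schedules and the schedules
$$
f_i(x)=\bigl(g_H(x,\sigma_i)-\lambda\bigr)_+\,1\{x\ge-K\},\qquad \lambda\ge0,\quad H\text{ supported on }[-2K,z].
$$
The indicator excludes households whose predicted income is far above the poverty line. For each such $H$, the budget cutoff selects a schedule whose transfers are
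$$
\tau_H=P_{\mathcal A}\bigl((g_H(X_i,\sigma_i)\,1\{X_i\ge-K\})_{i\le n}\bigr).
$$

**Lemma 1 (Size of the Bayes library).** *There are distributions $H_1,\ldots,H_J$ on $[-2K,z]$, with $\log J\le Cp^2$, such that every $H$ on $[-2K,z]$ has an index $j$ with $|g_H(x,\sigma)-g_{H_j}(x,\sigma)|\le e^{-p}/2$ for all $|x|\le 2K$ and $\sigma\in[\sigma_{\min},\sigma_{\max}]$. The Bayes library has complexity $\mathcal H\le Cp^2$.*

Giving each of $k$ known groups its own prior multiplies this bound by at most $k$. The groups could be regions or classes of standard errors.

### 3.2 Estimating Loss Differences

Stein's estimate of $nL(f(X),\theta)$ is $\|f(X)-X\|^2+2\sum_i\sigma_i^2f_i'(X_i)$, up to a constant. Consider two plug-in schedules whose cutoffs differ by a small $\eta$. Their squared distance is of order $n\eta^2$. Their derivatives differ by one for about $n\eta$ households, so the estimated loss difference has a variance of the larger order $n\eta$. To avoid this, define
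$$
c_m=\frac{(-1)^{m+1}(p!)^2}{m\,(p-m)!\,(p+m)!},\qquad
D(f)=\sum_{i=1}^n\sigma_i\,p\sum_{m=1}^pc_m\Bigl[f_i\Bigl(X_i+\frac{m\sigma_i}p\Bigr)-f_i\Bigl(X_i-\frac{m\sigma_i}p\Bigr)\Bigr],
$$
and score a schedule by
$$
S(f)=\|f(X)-X\|^2+2D(f).
$$

**Proposition 1 (Realized Loss Differences).** *There is a constant $C_0$ with the following property. Let $\mathcal F$ have complexity $\mathcal H$, let $t\ge1$, and set*
$$
\Delta=C_0\,\kappa V^2(\mathcal H+t).
$$
*For every $\theta\in\Theta$, with probability at least $1-e^{-t}/2$, all $f,f'\in\mathcal F$ satisfy*
$$
\Bigl|\,n\{L(f(X),\theta)-L(f'(X),\theta)\}-\{S(f)-S(f')\}\Bigr|\le\tfrac12\|f(X)-f'(X)\|^2+\Delta .
$$

The bound holds for all pairs at once, so the prior and the cutoff may be chosen from the data in any way. They are held fixed when $D(f)$ is computed, and nothing has to be re-estimated.

### 3.3 The Rule

Let $f^0$ be the capped plug-in schedule with cutoff $\lambda(X)$, so that $f^0(X)=\tau^0$. Let $f^1,\ldots,f^J\in\mathcal F$ be candidates, chosen measurably from the data, whose transfers $\tau^j=f^j(X)$ are feasible. For a probability vector $w=(w_0,\ldots,w_J)$, write $f^w=\sum_jw_jf^j$ and $\tau^w=f^w(X)$. The *safe rule* $\hat\tau$ has two steps.

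1. If fewer than $18\kappa$ households have $X_i>0$, set $\hat\tau=\tau^0$.
2. Otherwise set $\hat\tau=\tau^{\hat w}$, where $\hat w$ minimizes
$$
Q(w)=\tfrac12S(f^w)+\tfrac12\sum_jw_jS(f^j)+\Delta(1-w_0).
$$

The last term charges every candidate $\Delta$ for displacing the capped plug-in allocation. The criterion is $\frac12\|\tau^w\|^2$ plus an affine function of $w$. The problem is therefore a convex quadratic program, and all its solutions give the same feasible allocation.

With one candidate $\tau^1\ne\tau^0$, such as $\tau_{\hat G}$ for a maximum likelihood prior on $[-2K,z]$, the solution is explicit. The weight on the candidate is
$$
\hat w_1=\frac12+\frac{S(f^0)-S(f^1)-\Delta}{\|\tau^1-\tau^0\|^2},\qquad\text{truncated to }[0,1].
$$

## 4 Statistical Properties

### 4.1 Realized Loss

A program allocates its budget once, so I begin with a guarantee on the allocation it actually makes.

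**Proposition 2 (No Harm and Oracle Inequality).** *For every library, every list of candidates, every $\theta\in\Theta$, and every $t\ge1$, with probability at least $1-e^{-t}$,*

*(i)* $\;L(\hat\tau,\theta)\le L(\tau^0,\theta)\le L(\tau^{\rm plug},\theta)$, *and*

*(ii)* $\;L(\hat\tau,\theta)\le\min_{0\le j\le J}L(\tau^j,\theta)+C\Delta/n$.

*If $t\ge2p$, then also $\mathbb E_\theta\bigl[L(\hat\tau,\theta)-\min_jL(\tau^j,\theta)\bigr]\le C\Delta/n$.*

Part (i) has no remainder term and holds at every sample size, budget, and correlation structure. In part (ii), the comparison is with the candidate that turns out best after the gaps are revealed. The remainder is of order $V^2(\mathcal H+t)/N$.

### 4.2 Dominance Results

Proposition 2 leaves a small probability of harm. The gain from capping in (2) is enough to pay for it.

**Proposition 3 (Dominance).** *There are constants $C_1$ and $C_2\ge2$ such that, if $B\ge C_1\kappa\sqrt p$ and $t\ge C_2p$, then for every library and every list of candidates,*
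$$
R(\hat\tau,\theta)<R(\tau^{\rm plug},\theta)\qquad\text{for all }\theta\in\Theta .
$$

With independent errors, the condition asks for a total budget of order $\sqrt{\log n}$. For a PMT, it asks for a budget per household of order $\sqrt{\log d}/d$. No upper bound on incomes is needed. As households become richer, the gain from capping tends to zero. The first step of the rule ensures that the probability of departing from $\tau^0$ tends to zero faster.

### 4.3 Regret

Now use the Bayes library, the candidates $\tau^j=\tau_{H_j}$ from Lemma 1, and $t=C_2p$. This version of the rule satisfies Propositions 2 and 3. Let
$$
r_N=\frac{p^4(1+\log p)^2}{N}.
$$

**Proposition 4 (Regret Bound).**

*(i) For every $M>0$ there is a constant $C_M$, depending also on $M$, such that for all $\theta\in[-M,z]^n$,*
$$
R(\hat\tau,\theta)-\inf_{H\text{ on }[-M,z]}R(\tau_H^\star,\theta)\le C_M\,r_N .
$$

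*(ii) Suppose $\theta$ is random and independent of $\varepsilon$, and each $\theta_i$ has distribution $G$ on $(-\infty,z]$. Then*
$$
\mathbb E\bigl[L(\hat\tau,\theta)-L(\tau_G^\star,\theta)\bigr]\le C\,r_N .
$$

Part (i) treats incomes as fixed and allows any relation between incomes and standard errors. It is the relevant statement for a PMT, where both are functions of the same covariates. Part (ii) contains the Bayes regret problem of Yamin (2026) as the case of independent gaps and errors. It needs no moment condition, and its constant does not depend on $G$ or on the budget.

The list in Lemma 1 has $\exp(O(\log^2N))$ members. The one-candidate version of the rule is much cheaper. It keeps Propositions 2 and 3 and inherits the risk of its candidate up to $Cr_N$.

## 5 Lower Bounds

### 5.1 Shared Errors

Even an oracle that knows only the common level of the gaps has an advantage that no rule can remove.

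**Proposition 5 (Regret Floor).** *Suppose $\mathbf 1$ lies in the range of $\Sigma$, and let $a=\min\{z,\;B/n,\;(\mathbf 1^\top\Sigma^+\mathbf 1)^{-1/2}\}$, where $\Sigma^+$ is the pseudoinverse. For every rule $\delta$ there is $u\in\{0,a\}$ such that, with $H$ the point mass at $u$,*
$$
R(\delta,u\mathbf 1)-R(\tau_H^\star,u\mathbf 1)\ge a^2/7 .
$$

**Corollary 5.1 (Minimax Regret of Proxy Means Testing).** *Consider any $\varrho$-conditioned PMT design with $d$ coefficients, and let $B\ge bn$ for some $b>0$. Let $\Theta_W$ be the set of gap vectors $z\mathbf 1-W\beta$ in $[-M,z]^n$. Then*
$$
\frac cd\;\le\;\inf_\delta\sup_{\theta\in\Theta_W}\Bigl[R(\delta,\theta)-\inf_{H\text{ on }[-M,z]}R(\tau_H^\star,\theta)\Bigr]\;\le\;\frac{C(1+\log d)^5}{d},
$$
*where $c$ and $C$ may also depend on $\varrho$, $b$, and $M$, but not on $n$ or $W$.*

This answers Yamin's question about a fixed number of coefficients. The two configurations in Proposition 5 are degenerate common priors, so no rule has Bayes regret that vanishes in $n$ for every prior. The extension that does hold replaces $n$ by $d$. The safe rule attains it, and for large $d$ it also dominates the plug-in rule.

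### 5.2 The Price of Safety

The remainder in Proposition 2 grows linearly in $t$, and this cannot be avoided.

**Proposition 6 (Price of No Harm).** *Let the households form $N$ blocks of size $\kappa$, with $\mathcal N(0,\sigma^2)$ errors that are identical within blocks and independent across blocks. Let $B\ge bn$. There are constants $c$ and $C$, depending only on $z$, $\sigma$, and $b$, such that the following holds when $\min\{t,N\}\ge C$. If a rule $\delta$ satisfies*
$$
\Pr\nolimits_\theta\{L(\delta,\theta)>L(\tau^0,\theta)\}\le e^{-t}\qquad\text{for all }\theta\in\Theta,
$$
*then there is $\theta\in\Theta$ at which making no transfers is optimal and, with probability at least $1/2$,*
$$
L(\delta,\theta)-L(0,\theta)\ge c\,\min\{t,N\}/N .
$$

The zero allocation belongs to the Bayes library. The dependence on $t$ in Proposition 2(ii) is therefore optimal up to the factor $V^2$. Independent errors are the case $\kappa=1$.

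## 6 Conclusion

A targeting program does not have to choose between the gains from empirical Bayes and protection against doing worse than its current rule. One allocation rule dominates the plug-in rule at every income configuration and approaches the oracle at the best possible rate, up to logarithmic factors. It needs the predictions, their standard errors, and a bound on one eigenvalue. For a proxy means test, the rate is governed by the number of coefficients and not by the number of households.

The results have limits. They assume quadratic loss and unbiased Gaussian predictions with known standard errors. I do not claim that the logarithmic factors are sharp. The constants in the proofs are conservative, so for a regression of ordinary size the rule as calibrated here would rarely leave the capped plug-in allocation. A tighter calibration of $\Delta$ is the main step between these guarantees and implementation.

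## Appendix A. Proofs and Supporting Results

Write $Z_i=\varepsilon_i/\sigma_i$ and $\rho_{ij}=\mathbb E Z_iZ_j$. For a schedule or a difference of schedules $u$, let
$$
\xi(u)=\varepsilon^\top u(X)-D(u),\qquad \Psi(u)=2\xi(u)-\tfrac12\|u(X)\|^2 .
$$
The map $\xi$ is linear. Expanding $\|f(X)-X+\varepsilon\|^2$ gives
$$
n\{L(f(X),\theta)-L(f'(X),\theta)\}=S(f)-S(f')+2\xi(f-f'). \tag{3}
$$
By Lemma A.2, $p\sum_m|c_m|\le V$. Hence any difference $u$ of two schedules satisfies
$$
\Psi(u)\le C\sum_i(|Z_i|+V). \tag{4}
$$

### A.1 Proofs of Main-Text Results

**Proof of Lemma 1.** The argument is by moment matching, as in Ghosal and van der Vaart (2001). Put $y=u/(2K)\in[-1,1]$ and $E(y)=(xu-u^2/2)/\sigma^2$. Then
$$
g_H(x,\sigma)=2K\,\frac{\int ye^{E}\,dH}{\int e^E\,dH}.
$$
For $|x|\le2K$, the absolute values of the coefficients of the polynomial $E$ sum to at most $E_0=6K^2/\sigma_{\min}^2\le Cp$.

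Let $\zeta=\min\{1,e^{-p-2E_0}/(24K)\}$, and choose an integer $r\le Cp$ with $2^{-r}e^{2E_0}\le\zeta$. The sum $\sum_{k\le r}E^k/k!$ is within $\zeta$ of $e^E$. It is a polynomial in $y$ of degree at most $2r$ whose absolute coefficients sum to at most $e^{E_0}$.

Suppose the first $2r+1$ moments of $y$ under $H$ and $H'$ differ by at most $\zeta$. Then the numerators above differ by at most $3\zeta e^{E_0}$, and so do the denominators. Each denominator is at least $e^{-E_0}$ and at least the absolute value of its numerator. Hence
$$
|g_H-g_{H'}|\le12K\zeta e^{2E_0}\le e^{-p}/2 .
$$
Partition $[-1,1]^{2r+1}$ into cubes of side at most $\zeta$, and choose one distribution for each cube that contains a moment vector. This gives $\log J\le(2r+1)\log(2/\zeta+1)\le Cp^2$.

Finally, $K+\sigma_{\max}\le2K$, and every schedule in the library with $\lambda\ge2K$ vanishes for $x\le2K$. Rounding $\lambda\in[0,2K]$ to a grid of mesh $e^{-p}/2$ completes a cover of the library. QED.

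**Proof of Proposition 1.** Let $s=c/V^2$ be as in Lemma A.3. For a fixed difference $u$ of two schedules, $\Psi(u)=\sum_iY_i$, where $Y_i$ is the variable $Y$ of that lemma for the function $y\mapsto u_i(\theta_i+\sigma_iy)$. Lemmas A.1 and A.3 and $ne^{-p}\le\kappa$ give $\mathbb E\exp\{s\Psi(u)/\kappa\}\le e^{Cs}$. By Markov's inequality, for every $x>0$,
$$
\Pr\{\Psi(u)>C\kappa+\kappa x/s\}\le e^{-x}.
$$
The same argument applied to $U_i=(|Z_i|+V)(e^{-p}+1\{Z_i>2\sqrt p\})$ gives
$$
\Pr\Bigl\{\sum_iU_i>C\kappa V+\kappa x/s\Bigr\}\le e^{-x}.
$$
Apply the first bound with $x=2\mathcal H+t+2$ to each of the at most $e^{2\mathcal H}$ differences of schedules in the cover. Apply the second with $x=t+2$. The event $\mathcal E_1$ on which all these bounds hold has probability at least $1-2e^{-t-2}\ge1-e^{-t}/2$.

Now take $f,f'\in\mathcal F$. Let $u=f-f'$, and let $\bar u$ be the difference of their approximations in the cover. The $i$th term of $\Psi$ evaluates these functions only on $[X_i-\sigma_i,X_i+\sigma_i]$. If $X_i\le K$, then $|u_i-\bar u_i|\le2e^{-p}$ on this interval. If $X_i>K$, then $Z_i>2\sqrt p$ because $\theta_i\le z$, and $|u_i-\bar u_i|\le2z$. In both cases the $i$th terms of $\Psi(u)$ and $\Psi(\bar u)$ differ by at most $CU_i$.

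For $C_0$ large enough, it follows that on $\mathcal E_1$,
$$
\Psi(f-f')\le\Delta\ \text{ for all }f,f'\in\mathcal F,\qquad\sum_iU_i\le\Delta . \tag{5}
$$
Combine (5) with (3), and exchange $f$ and $f'$ for the other sign. QED.

**Proof of Proposition 2.** Let $\mathcal O$ be the event that at least $18\kappa$ households have $X_i>0$.

*On $\mathcal O$.* Lemma A.4 gives, for every $k$,
$$
n\{L(\hat\tau,\theta)-L(\tau^k,\theta)\}\le\sum_{j\ne k}\hat w_j\Psi(f^j-f^k)-\Delta(1-\hat w_0)+\Delta1\{k\ne0\}. \tag{6}
$$
On $\mathcal E_1$, the right side is at most zero for $k=0$ and at most $2\Delta$ for every $k$.

*Off $\mathcal O$.* Here $\hat\tau=\tau^0$, so (i) follows from (2). Let $n_+$ be the number of positive gaps. Every $\tau\ge0$ satisfies $(\tau_i-\theta_i)^2-\theta_i^2\ge-(\theta_i)_+^2$. Also, $\tau^0_i>0$ only if $X_i>0$, in which case $-\theta_i<\varepsilon_i$. Therefore
$$
n\{L(\tau^0,\theta)-L(\tau,\theta)\}\le z^2n_++\sum_{i:X_i>0}\bigl(z^2+2z(\varepsilon_i)_+\bigr). \tag{7}
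$$
The sum has fewer than $18\kappa$ terms, and $(\varepsilon_i)_+\le\sigma_{\max}(2\sqrt p+U_i)$. By (5), it is at most $C\Delta$ on $\mathcal E_1$.

To bound $n_+$, note that $\mathbb E\exp(-1\{X_i>0\})\le(1+e^{-1})/2\le e^{-1/3}$ when $\theta_i>0$. Lemma A.1 and Markov's inequality give $\Pr(\mathcal O^c)\le\exp\{18-n_+/(3\kappa)\}$. If $n_+\le3\kappa(t+20)$, then $n_+\le C\Delta$, and I set $\mathcal E=\mathcal E_1$. Otherwise $\Pr(\mathcal O^c)\le e^{-t-2}$, and I set $\mathcal E=\mathcal E_1\cap\mathcal O$. In both cases $\Pr(\mathcal E)\ge1-e^{-t}$, and (i) and (ii) hold on $\mathcal E$.

*Expectation.* By (4), (6), and (7), at every realization
$$
n\{L(\hat\tau,\theta)-\min_jL(\tau^j,\theta)\}\le\Delta+C\sum_i(|Z_i|+V).
$$
By the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes at most $\Delta/n+CVe^{-t/2}$ to the expected loss difference. For $t\ge2p$ this is at most $C\Delta/n$. QED.

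**Proof of Proposition 3.** Fix $\theta\in\Theta$. Let $I$ consist of $\lceil\kappa\rceil$ households with the largest values of $\theta_i/\sigma_i$, and let $r=\max\{0,-\min_{i\in I}\theta_i/\sigma_i\}$. Then $\theta_i\ge-r\sigma_i$ for $i\in I$, and $\theta_j\le z-r\sigma_j$ for $j\notin I$. If $r>0$, then in fact $\theta_j\le-r\sigma_j$ for $j\notin I$.

*Step 1: the harm from leaving $\tau^0$.* The loss of $\hat\tau$ can exceed that of $\tau^0$ only on $\mathcal E^c\cap\mathcal O$. By (4), (6) with $k=0$, and the Cauchy–Schwarz inequality,
$$
R(\hat\tau,\theta)-R(\tau^0,\theta)\le CV\Pr(\mathcal E^c\cap\mathcal O)^{1/2}\le CVe^{-t/4}\Pr(\mathcal O)^{1/4}.
$$
Let $q=e^{-r^2/2}$. I claim that $\Pr(\mathcal O)\le e(Nq)^{16}$. This is trivial if $Nq\ge1$. Otherwise $r>0$, and $\Pr(X_j>0)\le q$ for $j\notin I$. On $\mathcal O$, the number $n'$ of households outside $I$ with $X_j>0$ is at least $16\kappa$. With $y=1/(Nq)>1$, Lemma A.1 gives
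$$
\Pr(\mathcal O)\le y^{-16}\,\mathbb E\,y^{n'/\kappa}\le y^{-16}(1+qy)^{N}\le e\,y^{-16},
$$
which proves the claim. Hence
$$
R(\hat\tau,\theta)-R(\tau^0,\theta)\le CVN^4e^{-t/4}e^{-2r^2}. \tag{8}
$$

*Step 2: the gain from capping.* Put $a=\sqrt{2p}$, $\lambda_0=z+2a\sigma_{\max}$, and $s_0=(\lambda_0+2z)/\sigma_{\min}$, so that $s_0^2\le Cp$. Choose $C_1$ so that $B\ge C_1\kappa\sqrt p$ implies
$$
B/2\ge2z\lceil\kappa\rceil\qquad\text{and}\qquad B/2\ge\sigma_{\max}\kappa\bigl(4+s_0^2/(4a)\bigr).
$$
For $i\in I$, define
$$
A_i=\Bigl\{X_i\ge\lambda_0+2z,\ \ \sum_{j\notin I}(X_j-\lambda_0)_+\le B/2\Bigr\}.
$$
If $\lambda(X)\le\lambda_0$, then $\tau^{\rm plug}_i\ge2z$ whenever $A_i$ holds. If $\lambda(X)>\lambda_0$ and some $A_i$ holds, the budget is exhausted and at least $B/2$ of it goes to $I$. The average transfer in $I$ is then at least $2z$, and Jensen's inequality gives $\sum_{j\in I}(\tau_j^{\rm plug}-z)_+^2\ge z^2|I|$. In either case,
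$$
\sum_j(\tau^{\rm plug}_j-z)_+^2\ge z^2\sum_{i\in I}1_{A_i}. \tag{9}
$$

Fix $i\in I$ and let $s=r+s_0$. Let $\tilde P$ be the law of $\tilde X$, where $\tilde X_j=X_j+s\sigma_j\rho_{ji}$. Its density with respect to the law of $X$ is $e^{sZ_i-s^2/2}$, so $\tilde P(A_i)^2\le e^{s^2}\Pr(A_i)$.

We have $\tilde X_i\ge\sigma_i(Z_i+s_0)$, which is at least $\lambda_0+2z$ when $Z_i\ge0$. For $j\notin I$, we have $\tilde X_j\le z+\sigma_j(Z_j+s_0|\rho_{ji}|)$. Using $(x-a)_+\le x^2/(4a)$,
$$
(\tilde X_j-\lambda_0)_+\le\sigma_{\max}\bigl[(Z_j-a)_++s_0^2\rho_{ji}^2/(4a)\bigr].
$$
The eigenvalue bound gives $\sum_j\rho_{ji}^2\le\kappa$. Also $\mathbb E\sum_j(Z_j-a)_+\le n\varphi(a)\le\kappa$, so this sum is at most $4\kappa$ with probability at least $3/4$. Thus $\tilde P(A_i)\ge1/4$, and $\Pr(A_i)\ge e^{-2r^2-2s_0^2}/16$. By (2) and (9),
$$
R(\tau^{\rm plug},\theta)-R(\tau^0,\theta)\ge\frac{z^2}{16N}\,e^{-2s_0^2}e^{-2r^2}. \tag{10}
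$$

*Step 3.* The factor $e^{-2r^2}$ is common to (8) and (10), and $VN^5e^{2s_0^2}\le e^{Cp}$. For $t\ge C_2p$ with $C_2$ large enough, (10) therefore strictly exceeds (8) at every $\theta$. QED.

**Proof of Proposition 4.** By Lemma 1 and Proposition 2, $\mathbb E_\theta[L(\hat\tau,\theta)-L(\tau^j,\theta)]\le Cr_N$ for every $j$ and $\theta$. It remains to compare one candidate with the oracle.

Given $H$ on $[-2K,z]$, choose $H_j$ by Lemma 1. Define
$$
v_i=g_{H_j}(X_i,\sigma_i)_+\,1\{X_i\ge-K\},\qquad v_i'=g_H(X_i,\sigma_i)_+\,1\{X_i\ge-K\}.
$$
Both lie in $[0,z]$, and $\tau^j=P_{\mathcal A}(v)$. Since $\Pr(X_i>K)\le e^{-8p}$,
$$
\mathbb E(v_i-v_i')^2\le Ce^{-2p}. \tag{11}
$$

*(i)* All transfers involved lie in $[0,z]$. If $K<2M$, then $N$ is bounded in terms of $M$ and the claim is immediate. Otherwise, for $\theta\in[-M,z]^n$,
$$
\Pr(X_i<-K)\le\exp\{-K^2/(8\sigma_{\max}^2)\}\le e^{-2p}.
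$$
With (11) and the Lipschitz property of the projection, this gives $\mathbb E\|\tau^j-\tau_H^\star\|^2\le Cne^{-2p}$. The two risks then differ by at most $C(M+z)e^{-p}\le C_Mr_N$.

*(ii)* Let $H$ be $G$ conditioned on $[-2K,z]$, and write $g_i=g_G(X_i,\sigma_i)=\mathbb E[\theta_i\mid X_i]$. Since $x\Phi(-x)\le\varphi(x)$ for $x>0$,
$$
\omega:=\sup_{u\ge2K}u\,\Phi\bigl(-(u-K)/\sigma_{\max}\bigr)\le2\sigma_{\max}\varphi(K/\sigma_{\max})\le Ce^{-8p}.
$$
On $\{X_i<-K\}$, we have $v_i'=0$ and $(g_i)_+\le z\Pr(\theta_i>0\mid X_i)$. This event therefore contributes at most $z\Phi(-K/\sigma_{\max})\le ze^{-8p}$ to $\mathbb E|v_i'-(g_i)_+|$.

Splitting the posterior at $-2K$ and using $|g_H|\le2K$ gives
$$
|g_i-g_H(X_i,\sigma_i)|\le2\,\mathbb E\bigl[|\theta_i|\,1\{\theta_i<-2K\}\mid X_i\bigr].
$$
So $\{X_i\ge-K\}$ contributes at most $2\omega$. If $G([-2K,z])=0$, take $H$ to be the point mass at $-2K$ instead, and then $v_i'=(g_i)_+=0$.

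Both $v_i'$ and $(g_i)_+$ lie in $[0,z]$, so $\mathbb E(v_i'-(g_i)_+)^2\le Ce^{-8p}$. Together with (11), this gives $\mathbb E\|\tau^j-\tau_G^\star\|^2\le Cne^{-2p}$.

Household $i$ contributes $(\tau^j_i-\tau^\star_{G,i})(\tau^j_i+\tau^\star_{G,i}-2\theta_i)$ to $n\{L(\tau^j,\theta)-L(\tau_G^\star,\theta)\}$. If $\theta_i\ge-2K$, this is at most $6K|\tau_i^j-\tau^\star_{G,i}|$. If $\theta_i<-2K$, it is at most $3z|\theta_i|\,1\{X_i\ge-K\}$. Hence
$$
\mathbb E[L(\tau^j,\theta)-L(\tau_G^\star,\theta)]\le CKe^{-p}+3z\omega\le Cr_N .
$$
QED.

**Proof of Proposition 5.** Since $a\le z$ and $an\le B$, both $0$ and $a\mathbf 1$ lie in $\Theta\cap\mathcal A$. In each case the oracle allocation equals the gap vector and has zero risk.

The Mahalanobis distance between the two Gaussian laws is $a(\mathbf 1^\top\Sigma^+\mathbf 1)^{1/2}\le1$. The integral of the minimum of their densities is therefore at least $2\Phi(-1/2)$. Every allocation satisfies $L(\tau,0)+L(\tau,a\mathbf 1)\ge a^2/2$. The average of the two risks is thus at least $a^2\Phi(-1/2)/2>a^2/7$. QED.

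**Proof of Corollary 5.1.** The upper bound follows from Proposition 4(i) and (1). The eigenvalue bound in Remark 2.2 gives $(\mathbf 1^\top\Sigma^+\mathbf 1)^{-1}\ge\sigma_{\min}^2/(\varrho d)$, so $a^2\ge c/d$ in Proposition 5. Both configurations in that proposition belong to $\Theta_W$ because $W$ contains an intercept. QED.

**Proof of Proposition 6.** Let $m_0=\min\{\sigma/2,z\}$, $h=m_0/4$, and $k=\lfloor c_1\min\{t,N\}\rfloor$, where $c_1\le1$ is a small constant. For $\gamma\in[0,z]^k$, let $\theta^\gamma$ have gap $\gamma_l$ in block $l\le k$ and gap $-A$ in the other blocks, with $A$ large. For $l\le k$, let $x_l$ be the signal in block $l$, let $y_l=\min\{(x_l)_+,z\}$, and let $\bar\delta_l$ be the average transfer that $\delta$ makes in the block. By Jensen's inequality and nonnegativity of transfers,
$$
nL(\delta,\theta^\gamma)\ge\kappa\|\bar\delta-\gamma\|^2+(n-k\kappa)A^2. \tag{12}
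$$

Let $F$ be the event that all signals outside the first $k$ blocks are negative and $\kappa\sum_{l\le k}(x_l)_+\le B$. On $F$,
$$
nL(\tau^0,\theta^\gamma)=\kappa\|y-\gamma\|^2+(n-k\kappa)A^2 .
$$
Under $\theta^0$, Markov's inequality gives $\Pr(F)\ge7/8$ if $c_1\le b/(16\sigma)$ and $A$ is large. Since $\Pr(x_l\ge\sigma/2)>0.3$, Chebyshev's inequality gives $\|y\|\ge m_0\sqrt k/2$ with probability at least $7/8$ once $k$ exceeds a universal constant.

Let $\Gamma\subset[0,z]^k$ be a grid of at most $(z/h+2)^k$ points that comes within $h\sqrt k/2$ of every point of the cube. Let $D_\gamma$ be the set of data at which $L(\delta,\theta^\gamma)>L(\tau^0,\theta^\gamma)$. If $F$ holds and $\|\bar\delta-y\|>h\sqrt k$, then by (12) $D_\gamma$ holds for the grid point $\gamma$ nearest to $y$. By the Cauchy–Schwarz inequality and the hypothesis on $\delta$,
$$
\sum_{\gamma\in\Gamma}\Pr\nolimits_{\theta^0}(D_\gamma)\le(z/h+2)^k\,e^{-t/2}\,e^{kz^2/(2\sigma^2)}\le1/4,
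$$
provided $c_1$ is small and $t$ is large.

Under $\theta^0$, with probability at least $1/2$, we therefore have $\|\bar\delta\|\ge\|y\|-h\sqrt k\ge m_0\sqrt k/4$. On this event, (12) gives $L(\delta,\theta^0)-L(0,\theta^0)\ge m_0^2k/(16N)$. No gap in $\theta^0$ is positive, so making no transfers is optimal. QED.

### A.2 Supporting Lemmas

The first lemma is the case of equal exponents in Theorem 1 of Chen, Dafnis, and Paouris (2015), a form of the Brascamp–Lieb inequality.

**Lemma A.1 (Gaussian Hölder inequality).** *Let $(Z_1,\ldots,Z_n)$ be a centered Gaussian vector with unit variances whose covariance matrix has no eigenvalue above $\kappa$. For nonnegative Borel functions $h_i$,*
$$
\mathbb E\prod_ih_i(Z_i)^{1/\kappa}\le\prod_i\bigl(\mathbb Eh_i(Z_i)\bigr)^{1/\kappa}.
$$

**Lemma A.2 (Central differences).** *Let $Tu(y)=p\sum_{m=1}^pc_m[u(y+m/p)-u(y-m/p)]$. Then $|c_m|\le m^{-1}e^{-m^2/(2p)}$, and $\int|T\varphi-\varphi'|\le Ce^{-p}$.*

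**Proof.** For the first claim,
$$
m|c_m|=\prod_{j=1}^m\Bigl(1-\frac{2j-1}{p+j}\Bigr)\le\exp\Bigl(-\sum_{j=1}^m\frac{2j-1}{2p}\Bigr)=e^{-m^2/(2p)}.
$$
For the second, $Tu(y)$ is the derivative at $y$ of the Lagrange polynomial that interpolates $u$ at the points $y+m/p$, $|m|\le p$. So $Tu=u'$ for polynomials of degree at most $2p$.

Expand $\varphi(y\pm m/p)$ around $y$ to order $2p$, with the remainder in integral form. As a function of $y$, the remainder has $L^1$ norm at most $(m/p)^{2p+1}\|\varphi^{(2p+1)}\|_1/(2p+1)!$. The $k$th Hermite polynomial has second moment $k!$ under the standard normal law, so $\|\varphi^{(k)}\|_1\le\sqrt{k!}$. Using $|c_m|\le1/m$,
$$
\int|T\varphi-\varphi'|\le\frac{2p}{\sqrt{(2p+1)!}}\le Ce^{-p}.
$$
QED.

**Lemma A.3 (One household).** *Let $Z$ be standard normal, let $0<\sigma\le\sigma_{\max}$, and let $u:\mathbb R\to[-z,z]$ be Borel. Define*
$$
Y=2\sigma\{Zu(Z)-Tu(Z)\}-\tfrac12u(Z)^2,\qquad U=(|Z|+V)\bigl(e^{-p}+1\{Z>2\sqrt p\}\bigr).
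$$
*There are constants $c$ and $C$ such that, for $s=c/V^2$,*
$$
\log\mathbb Ee^{sY}\le Cse^{-p},\qquad\log\mathbb Ee^{sU}\le CsVe^{-p}.
$$

**Proof.** Let $\nu=\mathbb Eu(Z)^2$ and $F=\{|Z|\le2\sqrt p\}$, so that $\Pr(F^c)\le2e^{-2p}$.

*Mean.* A change of variables gives $\mathbb E[Zu(Z)-Tu(Z)]=\int u\,(T\varphi-\varphi')$. By Lemma A.2, $\mathbb EY\le Ce^{-p}-\nu/2$.

*Second moment on $F$.* For $|x|\le2\sqrt p$ and $1\le m\le p$, we have $\varphi(x)\le e^{2m/\sqrt p+1/2}\varphi(x\pm m/p)$. Hence
$$
\mathbb E[u(Z\pm m/p)^2;F]\le e^{2m/\sqrt p+1/2}\,\nu .
$$
The decay of the coefficients offsets this growth, since
$$
|c_m|e^{2m/\sqrt p}\le m^{-1}\exp\Bigl(-\frac{m^2}{2p}+\frac{2m}{\sqrt p}\Bigr)\le\frac{e^2}{m}.
$$
By the Cauchy–Schwarz inequality,
$$
(Tu(Z))^2\le2Vp\sum_{m=1}^p|c_m|\bigl[u(Z+m/p)^2+u(Z-m/p)^2\bigr].
$$
It follows that $\mathbb E[(Tu(Z))^2;F]\le4e^{5/2}V^2\nu$. Also $\mathbb E[Z^2u(Z)^2;F]\le4p\nu$ and $\mathbb Eu(Z)^4\le z^2\nu$. Therefore $\mathbb E[Y^2;F]\le CV^2\nu$.

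*Exponential moment.* We have $|Y|\le C(|Z|+V)$. For small $c$, this gives $s|Y|\le1+|Z|$ everywhere and $s|Y|\le3$ on $F$. Applying the Cauchy–Schwarz inequality on $F^c$,
$$
\mathbb E[Y^2e^{s|Y|}]\le CV^2(\nu+e^{-p}).
$$
Since $e^x\le1+x+x^2e^{|x|}/2$,
$$
\mathbb Ee^{sY}\le1+s(Ce^{-p}-\nu/2)+Cs^2V^2(\nu+e^{-p}).
$$
Because $sV^2=c$, the terms in $\nu$ have a nonpositive sum for small $c$. This proves the first bound.

For $c\le1/2$, we have $sU\le1+|Z|$. Hence $\mathbb Ee^{sU}-1\le s\,\mathbb E[Ue^{1+|Z|}]\le CsVe^{-p}$, again by the Cauchy–Schwarz inequality on $F^c$. QED.

**Lemma A.4 (Aggregation inequality).** *Every minimizer $\hat w$ of $Q$ satisfies, for each $k$,*
$$
n\{L(\tau^{\hat w},\theta)-L(\tau^k,\theta)\}\le\sum_{j\ne k}\hat w_j\Psi(f^j-f^k)-\Delta(1-\hat w_0)+\Delta1\{k\ne0\}.
$$

**Proof.** This is the basic inequality of $Q$-aggregation. For any vector $v$,
$$
\sum_jw_j\|\tau^j-v\|^2=\|\tau^w-v\|^2+\sum_jw_j\|\tau^j-\tau^w\|^2. \tag{13}
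$$
Taking $v=X$ and using linearity of $D$,
$$
Q(w)=S(f^w)+\tfrac12\sum_jw_j\|\tau^j-\tau^w\|^2+\Delta(1-w_0).
$$
Since $Q(w)-\frac12\|\tau^w\|^2$ is affine in $w$, the first-order condition at $\hat w$ in the direction of the $k$th vertex gives
$$
Q(\hat w)+\tfrac12\|\tau^{\hat w}-\tau^k\|^2\le S(f^k)+\Delta1\{k\ne0\}.
$$
By (13) with $v=\tau^k$, this is
$$
S(f^{\hat w})-S(f^k)\le-\tfrac12\sum_j\hat w_j\|\tau^j-\tau^k\|^2-\Delta(1-\hat w_0)+\Delta1\{k\ne0\}.
$$
Add $2\xi(f^{\hat w}-f^k)=\sum_j\hat w_j\,2\xi(f^j-f^k)$ to both sides and apply (3). QED.
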